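# HYPERSPECTRAL SUPER-RESOLUTION VIA SELF-CALIBRATING TENSOR FACTORIZATION: A SHARP LOWER RANK THRESHOLD FOR GENERIC IMAGES WITH UNIQUE CPDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupled canonical polyadic decomposition (CPD) fuses a hyperspectral image (HSI) and a multispectral image (MSI) into a super-resolution image (SRI). Its existing guarantees require the spectral response, which serves to pair and rescale the components of the two images. This work asks which degradation operators really have to be known. We answer the question for noiseless images with generic factors, separable blur and individually unique CPDs. Each of the three operators may be known, unknown, or omitted from the model. In every case, one explicit criterion is necessary and sufficient for almost-sure identifiability of the SRI up to a global scale. The criterion bounds the rank from *below*. With $K_H$ hyperspectral and $K_M$ multispectral bands, rank $K_HK_M/(K_M-1)$ or more suffices with no operator known, and this bound is exact when no spatial relation between the images is used. The same number of shared components identifies the spectral response up to scale, even if each image has further components of its own. We also determine exactly when all the unknown operators are identifiable.

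***Index Terms*—** Hyperspectral imaging, image fusion, tensor decomposition, identifiability, blind calibration, unlabeled sensing

## 1. INTRODUCTION

An HSI has many bands and few pixels, while an MSI has many pixels and few bands. Kanatsoulis, Fu, Sidiropoulos and Ma [1, 2] showed that a coupled CPD of the two can provably recover the SRI, even if the spatial blur is unknown. They kept the spectral response known, because two separately computed CPDs list their components in unrelated orders and scales, and something has to align them.

Later guarantees cover Tucker and block-term models [3, 4, 5], images with unshared components [6], and unregistered images [7]. All of them take the spectral response as given. Methods that estimate every operator from the data do exist [8, 9], but they rely on structure such as convolutional blur, smoothness or known band supports. We know of no identifiability result for the coupled CPD with an unknown spectral response. The authors of [1] also leave open whether the blur itself can be identified blindly.

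In this work, we show that two CPDs can align themselves, provided that they have *enough* components. We assume noiseless data, generic factors, separable blur, and uniqueness of the two individual CPDs. Theorem 2 gives a necessary and sufficient condition for identifying the SRI up to scale, for every combination of known, unknown and omitted operators. Theorem 3 does the same for the unknown operators. Theorem 4 treats images that share only some of their components. For the $600\times512\times130$ example of [1], the SRI is almost surely identifiable without any operator for $149\le F\le1024$, where $F$ is the rank. It is almost surely not identifiable for $2\le F\le148$.

The closest earlier results come from outside image fusion. With a single mode and a known permutation, our alignment problem is blind gain calibration, whose sharp sample complexity is known [10, 11]. With known scales, it is unlabeled sensing [12]. The role of the largest eigenspace in our proofs is borrowed from [13, 14], which treat finite families of transformations. Here the permutation and the scales are both unknown, and three such problems are tied together nonlinearly.

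## 2. PROBLEM STATEMENT AND BACKGROUND

Write $[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f$, where $a_f,b_f,c_f$ are the columns of $A,B,C$. The SRI is $\underline Y_S=[\![A,B,C]\!]\in\mathbb R^{I_M\times J_M\times K_H}$. As in [1], we observe

$$\underline Y_H=[\![P_1A,P_2B,C]\!]\in\mathbb R^{I_H\times J_H\times K_H},\qquad \underline Y_M=[\![A,B,P_MC]\!]\in\mathbb R^{I_M\times J_M\times K_M}.\tag{1}$$

The matrices $P_1,P_2$ blur and downsample, and $P_M$ is the spectral response. To treat the three modes together, put $P_3=P_M$ and

$$(Z_1,Z_2,Z_3)=(A,B,C),\quad (d_1,d_2,d_3)=(I_M,J_M,K_H),\quad (m_1,m_2,m_3)=(I_H,J_H,K_M).$$

Thus $Z_i$ is $d_i\times F$ and $P_i$ is $m_i\times d_i$.

**Coupled CPD Approach.** The CPD of the MSI yields $A$, $B$ and $P_MC$, and that of the HSI yields $C$. If $P_M$ is known, applying it to a spectrum from the HSI reveals which MSI component that spectrum belongs to, and with what scale.

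**Challenges.** Two difficulties arise when $P_M$ is unknown.

First, blind estimation as in [8] rests on the mode-product identity $\underline Y_H\times_3P_M=\underline Y_M\times_1P_1\times_2P_2$. For unstructured operators this can be underdetermined. In the example above, it has 153,600 equations and 156,576 unknowns. It is unavailable altogether if the images have no spatial relation.

Second, counting equations does not rule out a wrong pairing. Such a pairing may agree with the true one on most components, so its equations are far from generic. Theorem 3 contains a case in which the natural count gives the wrong answer.

## 3. PROPOSED APPROACH

### 3.1. Tensor Algebra Preliminaries

A rank-$F$ CPD $[\![A,B,C]\!]$ is *essentially unique* if every $F$-term decomposition of the same tensor has factors $A\Pi\Lambda_1$, $B\Pi\Lambda_2$, $C\Pi\Lambda_3$. Here $\Pi$ is a permutation matrix, and the $\Lambda_i$ are diagonal with $\Lambda_1\Lambda_2\Lambda_3=I$. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. A *scalar* matrix is a multiple of $I$.

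"Almost all" refers to Lebesgue measure. Such statements therefore hold with probability one under any absolutely continuous joint distribution of the factors.

**Theorem 1** [15]. *Let $I\ge J\ge K$ and $F\le2^{\lfloor\log_2J\rfloor+\lfloor\log_2K\rfloor-2}$. For almost all factors, the $I\times J\times K$ tensor $[\![A,B,C]\!]$ has rank $F$ and an essentially unique CPD.*

We use two assumptions.

- **(A1)** $F\ge2$, $2\le m_i<d_i$, and each $P_i$ is a fixed matrix of full row rank.
- **(A2)** For almost all $(A,B,C)$, both tensors in (1) have rank $F$ and essentially unique CPDs.

Assumption (A2) can be verified with Theorem 1 or any stronger generic uniqueness result.

### 3.2. Degradation as a Subspace Constraint

Let $U_i$ and $V_i$ be the row spaces of $P_iZ_i$ and $Z_i$. Whatever $P_i$ is,

$$U_i\subseteq V_i\subseteq\mathbb R^F.\tag{2}$$

One image reveals $U_i$ and the other reveals $V_i$, each up to a monomial matrix. Any candidate alignment must respect (2). If $F\le d_i$, then generically $V_i=\mathbb R^F$ and (2) says nothing. If $F>d_i$, it imposes $m_i(F-d_i)$ linear equations on the $F$ column scales. This is why a larger rank helps.

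### 3.3. Coupled Factorization with Unknown Operators

For $\lambda>0$, consider

$$\underset{X_i,\ \tilde X_i,\ Q_i}{\text{minimize}}\quad \big\|\underline Y_H-[\![\tilde X_1,\tilde X_2,X_3]\!]\big\|^2+\lambda\big\|\underline Y_M-[\![X_1,X_2,\tilde X_3]\!]\big\|^2,\tag{3}$$

where $X_i$ is $d_i\times F$, $\tilde X_i$ is $m_i\times F$, and the norm is the Frobenius norm. The estimated SRI is $[\![X_1,X_2,X_3]\!]$. Each mode has one of three types of *link*, to which we assign a number $e_i$. We write $u_+=\max\{u,0\}$.

| Link | Constraint in (3) | $e_i$ |
|---|---|---|
| known | $\tilde X_i=P_iX_i$ | $F$ |
| blind | $\tilde X_i=Q_iX_i$, with $Q_i$ an unconstrained variable | $\min\{F,\ m_i(F-d_i)_+\}$ |
| free | none | $0$ |

The two formulations of [1] are (known, known, known) and (free, free, known).

Algorithm 1 performs the alignment using the spectral mode alone. It involves the number

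$$F_0=\left\lceil \frac{K_HK_M}{K_M-1}\right\rceil .$$

> **Algorithm 1: Spectral self-calibration**
>
> 1. Compute both CPDs. Let $\hat c_g$ be the spectral vectors of the HSI, and let $\hat a_f\circ\hat b_f\circ\bar c_f$ be the terms of the MSI.
> 2. For each list of $F_0$ pairs $(g_j,f_j)$ with distinct $g_j$'s and distinct $f_j$'s, solve the linear system $Q\hat c_{g_j}=x_j\bar c_{f_j}$ in $Q$ and the $x_j$'s. Stop at the first solution with all $x_j\ne0$. If there is none, report failure.
> 3. Return $Q$ and the sum of $x^{-1}\hat a_f\circ\hat b_f\circ\hat c_g$ over all $(g,f,x)$ such that $Q\hat c_g=x\bar c_f$ and $x\neq0$.

Step 2 takes time polynomial in the ranks for fixed $K_H$, but the exponent grows with $K_H$. It makes the theory constructive and is not meant as a practical solver.

### 3.4. Identifiability Issues

We call the SRI *identifiable* if every optimal solution of (3) yields a nonzero multiple of $\underline Y_S$. The scale ambiguity is unavoidable in general, since $(\tau\underline Y_S,P_1/\tau,P_2,P_M/\tau)$ produces the same data. It disappears if $P_M$ is known.

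**Theorem 2.** *Assume (A1) and (A2), and fix any three link types. The SRI is identifiable for almost all $(A,B,C)$ if and only if*

$$e_3=F\qquad\text{or}\qquad e_1+e_2+e_3\ge2F-1.\tag{4}$$

*Moreover, if $e_3\le F-2$ and $e_1+e_2+e_3\le2F-3$, then for almost all $(A,B,C)$, infinitely many pairwise non-proportional SRIs attain zero cost in (3).*

When $F$ grows by one, every positive $e_i$ grows by at least one. Hence (4), once true, stays true: it is a lower threshold on the rank.

**Corollary 1.** *Assume (A1) and (A2), and let the spectral link be blind.*

*(i) If $F\ge F_0$, the SRI is identifiable for almost all factors, whatever the spatial links. If each spatial link is either free, or blind with $F\le d_i$, then $F\ge F_0$ is also necessary.*

*(ii) Suppose instead that $C=\Phi C_0$, where the unknown matrix $\Phi\in\mathbb R^{K_H\times R}$ has rank $R>K_M$ and $P_M\Phi$ has full row rank. Let "almost all", also in (A2), refer to $(A,B,C_0)$. Then Theorem 2 and part (i) hold with $R$ in place of $K_H$ in $e_3$ and $F_0$.*

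Part (ii) matters because real scenes typically have a small spectral dimension $R$. We next turn to the operators themselves.

**Theorem 3.** *Assume (A1) and (A2), and let every link be known or blind. The following are equivalent.*

*(a) For almost all $(A,B,C)$, every optimal solution of (3) has $Q_i$ proportional to $P_i$ in each blind mode.*

*(b) $F\ge d_i$ in each blind mode, $e_1+e_2+e_3\ge2F-1$, and we are not in the exceptional case*

$$e_3=F,\qquad e_1+e_2=F-1,\qquad e_1e_2>0.$$

Finally, the two images need not show the same scene. For $\mathcal H,\mathcal M\subseteq\{1,\dots,N\}$ and arbitrary spatial vectors, let

$$\underline Y_H=\sum_{f\in\mathcal H}\tilde a_f\circ\tilde b_f\circ c_f,\qquad \underline Y_M=\sum_{f\in\mathcal M}a_f\circ b_f\circ P_Mc_f.\tag{5}$$

**Theorem 4.** *Let $2\le K_M<K_H$, and let $P_M$ have full row rank. For almost all $(c_1,\dots,c_N)$, the following holds whenever both decompositions in (5) are essentially unique CPDs. If $|\mathcal H\cap\mathcal M|\ge F_0$, Algorithm 1 returns*

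$$\tau P_M\qquad\text{and}\qquad \tau^{-1}\sum_{f\in\mathcal H\cap\mathcal M}a_f\circ b_f\circ c_f$$

*for some $\tau\ne0$. Otherwise it reports failure.*

Unshared components thus do not raise the threshold $F_0$, which by Corollary 1 is already needed when $\mathcal H=\mathcal M$.

The proofs are in the Appendix. Sufficiency comes from showing that each family of wrong alignments has fewer parameters than the number of conditions it places on the factors. Necessity comes from perturbing explicit polynomial examples.

## 4. NUMERICAL EXAMPLES

Table 1 evaluates the results at the image sizes of [1], with all three links blind. The last two rows have the size of its Cuprite experiment, and the last row adds the spectral dimension $R=10$ used there. At every rank $F\ge2$ below the listed threshold, there are almost surely infinitely many non-proportional solutions.

**Table 1:** Rank thresholds when no operator is known.

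| SRI size | HSI pixels | $K_M$ | Threshold on $F$ | (A2) certified by Theorem 1 |
|---|---|---|---|---|
| $600\times512\times130$ | $150\times128$ | 8 | 149 | $F\le1024$ |
| $512\times614\times187$ | $128\times152$ | 6 | 225 | $F\le512$ |
| same, with $R=10$ | $128\times152$ | 6 | 12 | $F\le256$ |

Within the certified range of the first row, the three operators are all identifiable exactly when $F\ge600$.

The modes can also succeed jointly when none suffices alone. Take all links blind, $d_i=100$ and $m_i=32$, so that (A2) holds for $F\le256$. At $F=103$, every $e_i$ equals $96<F$, yet (4) holds. At $F=102$, identifiability fails almost surely.

## 5. CONCLUSION

For generic noiseless images with separable blur and unique CPDs, we determined exactly which degradation operators must be known for super-resolution. Once the rank modestly exceeds the spectral dimension, none of them is needed. The negative results concern unstructured operators, so a parametric prior may restore identifiability at lower ranks. Efficient alignment algorithms and noise bounds remain open.

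## APPENDIX: PROOFS

Put $n=F-1$. Vectors of length $F$ are rows, $*$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. Orthogonality refers to the bilinear form $\langle u,v\rangle=\sum_fu_fv_f$. Dimensions of algebraic and constructible sets are taken over $\mathbb C$, and a negative dimension bound means that the set is empty.

### A. Reduction to Monomial Matrices

After discarding a null set, we may assume that both CPDs are essentially unique. We may also assume that every $Z_i$ and $P_iZ_i$ has full rank and nonzero, pairwise non-parallel columns. For any such matrix $Z$ and any monomial $G$,

$$ZG=\tau Z\quad\Longrightarrow\quad G=\tau I.\tag{6}$$

The matrices $a_f\circ b_f$ are linearly independent, since otherwise $\underline Y_M$ would have a shorter decomposition.

Call mode $i$ *active* if it is blind and $F>d_i$. In that case put $r_i=F-d_i$. For a permutation matrix $\Pi$ and vectors $x,y$ without zero entries, define

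$$G_1=\Pi\,\mathrm{Diag}(x),\qquad G_2=\Pi\,\mathrm{Diag}(y),\qquad G_3=\mathrm{Diag}(x*y)\,\Pi^T.\tag{7}$$

This triple is *admissible* if $G_i=I$ in every known mode and $U_iG_i\subseteq V_i$ in every active mode. It is *trivial* if all three matrices are scalar. If two of them are scalar, so is the third.

**Lemma 1.** *Up to reordering and rescaling of components, the optimal solutions of (3) are given by the real admissible triples. A triple yields the SRI $[\![A,B,CG_3^{-1}]\!]$, and its blind operators are the solutions of*

$$Q_iZ_i=P_iZ_iG_i.\tag{8}$$

*Two triples yield proportional SRIs if and only if their matrices $G_3$ are proportional.*

*Proof.* The optimal cost is zero. By uniqueness for the MSI, we can reorder and rescale the components so that $(X_1,X_2,\tilde X_3)=(A,B,P_3C)$. We apply the same column operations to $X_i$ and $\tilde X_i$, so the links, the $Q_i$ and the SRI are unchanged.

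Uniqueness for the HSI then gives $(\tilde X_1,\tilde X_2,X_3)=(P_1AG_1,P_2BG_2,CG_3^{-1})$ for a triple (7). Conversely, every such choice fits both images.

A blind link now reads (8). This is solvable exactly when $U_iG_i\subseteq V_i$, which is automatic for $F\le d_i$. A known link reads $P_iZ_i=P_iZ_iG_i$, which means $G_i=I$ by (6). The last claim follows from (6) and the independence of the $a_f\circ b_f$. ∎

Let $\mathcal F(m,d)$ be the irreducible variety of flags $U\subset V\subset\mathbb C^F$ with $\dim U=m$ and $\dim V=d$. In an active mode, $Z_i\mapsto(U_i,V_i)$ maps the full-rank matrices onto $\mathcal F(m_i,d_i)$, and the real ones onto the real flags. To see this, change basis so that $P_i=[I\ \ 0]$.

Consequently, a property of *generic* flags, meaning those outside a proper subvariety of the product of these varieties, holds for almost all factors. A property that holds on a nonempty open set of real flags holds for a set of factors of positive measure.

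### B. Counting Wrong Alignments

For a diagonalizable $F\times F$ matrix $G$, let $s(G)$ be $F$ minus the largest multiplicity of an eigenvalue. Then $0\le s(G)\le n$, and $s(G)=0$ exactly when $G$ is scalar.

The variety in the next lemma is a quiver Grassmannian of Kronecker type, and stratifications like the one below are familiar in that theory; see, e.g., [16]. We give a direct proof of the bound we need.

**Lemma 2.** *Let $1\le m<d<F$ and $r=F-d$. Let $G$ be invertible and diagonalizable, with $s=s(G)\ge1$. The flags with $UG\subseteq V$ have codimension at least $\min\{mr,s\}$ in $\mathcal F(m,d)$. If $mr\ge F$, the codimension is at least $s+1$.*

*Proof. Step 1: subspaces without eigenvectors.* Let $G$ act on a space of any dimension $p$. Consider the flags of dimensions $(k,k+\Delta)$ such that $UG\subseteq V$ and $U$ contains no eigenvector. We show by induction on $k$ that they form a set of dimension at most $\Delta(p-\Delta)$.

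For $k=0$ the set is a Grassmannian of that dimension. For $k\ge1$, the space $U$ is not invariant, so $\delta=\dim(U+UG)-k$ satisfies $1\le\delta\le\min\{k,\Delta\}$. Fix $\delta$, and let $U'=\{u\in U:uG\in U\}$. Then $(U',U)$ is a flag of the same kind, with dimensions $(k-\delta,k)$. So $U$ varies in dimension at most $\delta(p-\delta)$.

Given $U$, the space $V\supseteq U+UG$ varies in dimension $(\Delta-\delta)(p-k-\Delta)$. Since $\delta\le k$, the total is at most

$$\delta(p-\delta)+(\Delta-\delta)(p-\delta-\Delta)=\Delta(p-\Delta).$$

*Step 2: general subspaces.* Put $\Delta=d-m$, so that $\dim\mathcal F(m,d)=\Delta(F-\Delta)+mr$. For each eigenvalue $\theta$, let $T_\theta$ be its eigenspace and $\mu_\theta=\dim T_\theta$. Fix a nonempty stratum of the flags with $UG\subseteq V$ on which the numbers $j_\theta=\dim(U\cap T_\theta)$ are constant. Set $k_\theta=\mu_\theta-\Delta-j_\theta$.

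The largest invariant subspace of $U$ is $U_0=\bigoplus_\theta(U\cap T_\theta)$. It varies in dimension at most $\sum_\theta j_\theta(\mu_\theta-j_\theta)$. By maximality, $U/U_0$ contains no eigenvector of the quotient map. Step 1, applied with $p=F-\sum_\theta j_\theta$, bounds the dimension of the stratum by $\Delta(F-\Delta)+\sum_\theta j_\theta k_\theta$. Its codimension is therefore at least

$$c=mr-\sum_{\theta\in\Theta}j_\theta k_\theta,\qquad\text{where }\Theta=\{\theta:\ j_\theta\ge1,\ k_\theta\ge1\}.$$

*Step 3: two constraints.* Clearly $\sum_\Theta j_\theta\le m$. We claim that $\sum_\Theta k_\theta\le r$.

Let $R_\theta$ be the image of $G-\theta I$, which has dimension $F-\mu_\theta$. The space $V\cap R_\theta$ contains $U(G-\theta I)$, which has dimension $m-j_\theta$. Hence $V+R_\theta$ has codimension at least $k_\theta$. The spaces $(V+R_\theta)^\perp$ lie in distinct eigenspaces of $G^T$, and all lie in the $r$-dimensional space $V^\perp$. This proves the claim.

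*Step 4: the estimate.* If $\Theta$ is empty, then $c=mr$ and both bounds hold. Otherwise, let $(j,k)$ be a pair $(j_\theta,k_\theta)$ with the largest sum over $\theta\in\Theta$. Put $a=m-j$ and $b=r-k$. For this $\theta$ we have $a+b=F-\mu_\theta\ge s$. By Step 3, the other products $j_\theta k_\theta$ over $\Theta$ have sum $\Sigma\le ab$. Thus

$$c=mr-jk-\Sigma\ \ge\ ak+bj\ \ge\ a+b\ \ge\ s.$$

Now let $mr\ge F$. Since $F>m+r$, we have $m,r\ge2$ and $(m,r)\ne(2,2)$. Suppose that $c=s$. Then $\Sigma=ab$, $a(k-1)=b(j-1)=0$, and $a+b\ge1$.

If $a=0$, then $j=m\ge2$ forces $b=0$, which is impossible. Likewise $b\neq0$. Hence $j=k=1$, and by maximality $j_\theta=k_\theta=1$ throughout $\Theta$. This gives $ab=\Sigma=|\Theta|-1\le\min\{a,b\}$. So $a=b=1$ and $m=r=2$, a contradiction. ∎

We also need the size of each family of monomial matrices. A cycle of length $h$ whose weights have product $\rho$ contributes a block with characteristic polynomial $t^h-\rho$. Hence monomial matrices are diagonalizable, and each cycle contributes a given eigenvalue at most once.

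If $s(G)=s$, rescale $G$ so that the eigenvalue $1$ has multiplicity $F-s$. Then $F-s$ cycles have $\rho=1$. These are $F-s$ conditions on disjoint sets of weights, and there are finitely many choices of permutation and cycles. Therefore

$$\dim\big(\{G\text{ monomial}:\ s(G)=s\}/\text{scalars}\big)\le s.\tag{9}$$

**Lemma 3.** *(i) Let $m,d,r$ be as in Lemma 2. For a generic flag in $\mathcal F(m,d)$, the nonscalar monomial matrices $G$ with $UG\subseteq V$ form, modulo scalars, a set of dimension at most $n-mr$. In particular, if $e_i=F$, then for generic flags every admissible triple has $G_i$ scalar and $\Pi=I$.*

*(ii) Put $\bar e_i=\min\{e_i,n\}$. If $\bar e_1+\bar e_2+\bar e_3>2n$, then for generic flags every admissible triple is trivial.*

*Proof.* (i) Fix $1\le s\le n$, and let $c(s)$ be the codimension bound of Lemma 2. By (9), the pairs $([G],\text{flag})$ with $s(G)=s$ and $UG\subseteq V$ form a set of dimension at most $\dim\mathcal F(m,d)+s-c(s)$. Its fiber over a generic flag has dimension at most $s-c(s)$. If $mr\le n$, this is $(s-mr)_+\le n-mr$. If $mr\ge F$, it is negative, so the fiber is empty.

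(ii) Fix $\Pi$ and the values $s_i=s(G_i)$, with $s_i=0$ in known modes and $s_{\max}=\max_is_i\geq1$. Modulo scalars, any two of $x$, $y$, $x*y$ determine the third. By (9), these triples form, modulo scalars, a set of dimension at most $s_1+s_2+s_3-s_{\max}$.

By Lemma 2, the flags for which a given triple is admissible have codimension at least

$$\sum_i\min\{\bar e_i,s_i\}\ \ge\ \sum_i\frac{\bar e_i}{n}\,s_i\ \ge\ \sum_is_i-s_{\max}\sum_i\Big(1-\frac{\bar e_i}{n}\Big)\ >\ \sum_is_i-s_{\max}.$$

Modes that are not active contribute zero to the first sum. The codimension exceeds the dimension of the family, so the union of these sets of flags lies in a proper subvariety. There are finitely many choices of $\Pi$ and of the $s_i$. ∎

### C. A Polynomial Family of Flags

In this section we consider only modes with $e_i\le n$, and put $\ell_i=n-e_i$. If mode $i$ is active, let $E_i$ be the span of the products $u*w$ with $u\in U_i$ and $w\in V_i^\perp$. Otherwise let $E_i=\{0\}$. Then $E_i\subseteq\mathbf 1^\perp$ and $\dim E_i\le e_i$. The constraint of mode $i$ on $G_i=\mathrm{Diag}(v)$ is exactly $v\in E_i^\perp$.

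Let $t_f=f-(F+1)/2$ and $\omega_f=\prod_{g\ne f}(t_f-t_g)^{-1}$. By Lagrange interpolation, $h\mapsto(\omega_fh(t_f))_f$ is an isomorphism from the polynomials of degree less than $n$ onto $\mathbf 1^\perp$. Let $E(q)$ be the image of those that are multiples of $q$. It has dimension $(n-\deg q)_+$, and $E(q)\cap E(q')=E(qq')$ when $q$ and $q'$ are coprime.

Choose monic polynomials $q_i$ of degree $\ell_i$ whose roots, taken all together, are distinct real numbers larger than $F$. In an active mode, define the *model flag* by

$$U_i=\mathrm{span}\{(t_f^{\,j})_f:\ 0\le j<m_i\},\qquad V_i^\perp=\mathrm{span}\{(\omega_f\,q_i(t_f)\,t_f^{\,m_ik})_f:\ 0\le k<r_i\}.$$

The $m_ir_i=e_i$ products of these spanning vectors form a basis of $E(q_i)\subseteq\mathbf 1^\perp$. Hence $U_i\subset V_i$ is a real flag of the required dimensions, and $E_i=E(q_i)$. The last equality also holds when $e_i=0$.

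**Lemma 4.** *For generic flags and every nonempty set $S$ of modes with $e_i\le n$,*

$$\dim\bigcap_{i\in S}E_i=\Big(n-\sum_{i\in S}\ell_i\Big)_+.$$

*Proof.* The conditions $\dim E_i=e_i$ are Zariski open. Where they hold, the stated dimension is the smallest possible inside $\mathbf 1^\perp$, so attaining it is also an open condition. The model flags satisfy all these conditions. ∎

### D. Proof of Theorem 2 and Corollary 1

By Lemma 1, the SRI is identifiable exactly when every real admissible triple has $G_3$ scalar. If $e_3=F$, this holds generically by Lemma 3(i). Assume from now on that $e_3\le n$.

*Case 1: $e_1=F$ or $e_2=F$.* By symmetry, let $e_1=F$. By Lemma 3(i), generically $\Pi=I$ and $x$ is constant. If $e_2=F$ as well, the triple is trivial, and (4) holds.

Otherwise the remaining constraints say that $y\in(E_2+E_3)^\perp$. By Lemma 4, generically $\dim(E_2+E_3)=\min\{n,e_2+e_3\}$. Here (4) is equivalent to $e_2+e_3\ge n$. If it holds, $y$ is constant and the triple is trivial. If it fails, $(E_2+E_3)^\perp$ contains a nonconstant real vector $\eta$. Taking $x=\mathbf 1$ and $y=\mathbf 1+\varepsilon\eta$ for small $\varepsilon$ gives infinitely many non-proportional SRIs.

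*Case 2: all $e_i\le n$ and $\sum_ie_i\ge2n+1$.* Condition (4) holds, and generically every admissible triple is trivial by Lemma 3(ii).

*Case 3: all $e_i\le n$ and $\sum_ie_i\le2n$.* Now (4) fails, no link is known, and $\sum_i\ell_i\ge n$. Locally, choose bases of $U_i$ and $V_i^\perp$ that depend smoothly on the flags. For fixed $\Pi$, admissibility is the system of $e_1+e_2+e_3$ equations

$$\langle uG_i,w\rangle=0,\tag{10}$$

where $u$ and $w$ run through these bases in each active mode.

Take the model flags, and let $\Pi=\Pi^T$ be the reversal $f\mapsto F+1-f$. It sends $t_f$ to $-t_f$ and $\omega_f$ to $(-1)^{n}\omega_f$. Hence $U_i\Pi=U_i$, and $x=y=\mathbf 1$ solves (10). At this point the gradients with respect to $(x,y)$ are

$$(\epsilon_1,0),\qquad(0,\epsilon_2),\qquad(\epsilon_3,\epsilon_3),$$

where $\epsilon_1,\epsilon_2,\epsilon_3$ run through bases of $E(q_1)$, $E(q_2)$ and $E(q_3)\Pi=E(q_3(-t))$.

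A linear dependence among the gradients would give a nonzero vector common to these three spaces. There is none, because the three polynomials are pairwise coprime and have total degree at least $n$. By the implicit function theorem, (10) has a real solution near $(\mathbf 1,\mathbf 1)$ for all nearby real flags. Since $\Pi\ne I$, its $G_3$ is not scalar. Identifiability therefore fails on a set of positive measure.

It remains to prove the last assertion of the theorem in Case 3. Assume $e_3\le n-1$ and $\sum_ie_i\le2n-1$. Take generic real flags and $\Pi=I$. Lemma 4 gives $\dim E_i=e_i$ and $E_1\cap E_2\cap E_3=\{0\}$, so the gradients of (10) at $(\mathbf 1,\mathbf 1)$ are again independent. The nearby real solutions thus form a manifold with tangent space

$$\{(\xi,\eta):\ \xi\in E_1^\perp,\ \ \eta\in E_2^\perp,\ \ \xi+\eta\in E_3^\perp\}.$$

The derivative of $x*y$ is $\xi+\eta$, which ranges over $\big((E_1\cap E_2)+E_3\big)^\perp$. By Lemma 4,

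$$\dim\big((E_1\cap E_2)+E_3\big)\le(e_1+e_2-n)_++e_3\le n-1.$$

Hence $\xi+\eta$ is a nonconstant vector for some tangent direction. Along a curve in that direction, $x*y$ takes infinitely many non-proportional values. Lemma 1 completes the proof. ∎

Part (i) of Corollary 1 follows because $e_3=F$ is equivalent to $F\ge F_0$, and the stated spatial links have $e_1=e_2=0$. In part (ii), the columns of $C$ and $P_MC$ are still almost surely nonzero and pairwise non-parallel, so (6) and the reduction in Lemma 1 remain valid. The spaces $U_3$ and $V_3$ are now the row spaces of $(P_M\Phi)C_0$ and $C_0$. The proof above therefore applies with $d_3=R$. ∎

### E. Proof of Theorem 3

If $F<d_i$ in a blind mode, we may add to $P_i$ a rank-one matrix that annihilates $Z_i$, so (a) fails. Otherwise (8) determines $Q_i$, and by (6), $Q_i$ is proportional to $P_i$ exactly when $G_i$ is scalar. Thus (a) holds if and only if, almost surely, every real admissible triple is trivial.

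If $e_3\le n$, Cases 1–3 above show that this happens exactly when $\sum_ie_i\ge2F-1$.

Let $e_3=F$. Generically $\Pi=I$ and $x*y$ is constant. If $\max\{e_1,e_2\}\ge n$, then $x$ or $y$ is constant by Lemma 3(i) or Lemma 4, and the triple is trivial. If $e_1,e_2<n$ and $e_1+e_2>n$, it is trivial by Lemma 3(ii).

The remaining cases have $e_1,e_2<n$ and $e_1+e_2\le n$. These are exactly the cases with $e_3=F$ that the conditions on the $e_i$ in (b) exclude. In them, $\ell_1,\ell_2\ge1$ and $\ell_1+\ell_2\ge n$.

Take the model flags in modes 1 and 2. Exchange one root between $q_1$ and $q_2$ to obtain $q_1'$ and $q_2'$. Set $x_f=q_1'(t_f)/q_1(t_f)$ and $y_f=1/x_f$. Then $x$ is not constant, $G_3=I$, and

$$x*E_1=E(q_1')\subseteq\mathbf 1^\perp,\qquad y*E_2=E(q_2')\subseteq\mathbf 1^\perp.$$

So $x\in E_1^\perp$ and $y\in E_2^\perp$, and the triple is admissible.

Keeping $y_f=1/x_f$, differentiate these $e_1+e_2$ equations with respect to the variables $\log|x_f|$. The gradients form bases of $E(q_1')$ and $E(q_2')$. They are independent because $E(q_1'q_2')=\{0\}$. By the implicit function theorem, a nontrivial real admissible triple exists on an open set of real flags. ∎

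### F. Proof of Theorem 4

Write $m=K_M$, $d=K_H$ and $P=P_M$. Let $\alpha,\beta:\{1,\dots,k\}\to\{1,\dots,N\}$ be injections. Let $\mathcal Q(\alpha,\beta)\subseteq\mathbb P^{md-1}$ consist of the classes $[Q]\ne[P]$ such that $Qc_{\alpha(j)}$ is a nonzero multiple of $Pc_{\beta(j)}$ for every $j$. We prove by induction on $k$ that, for almost all $(c_1,\dots,c_N)$,

$$\dim\mathcal Q(\alpha,\beta)\le md-1-k(m-1).\tag{11}$$

The case $k=0$ is clear.

Suppose first that $\alpha$ and $\beta$ have the same image. Let $C_\alpha$ be the matrix with columns $c_{\alpha(j)}$. Then $QC_\alpha=PC_\alpha G$ for a $k\times k$ monomial matrix $G$.

If $k\le d$, then $C_\alpha$ has full column rank, and these matrices $Q$ depend on $k+m(d-k)$ parameters. Removing the common scale gives (11). If $k>d$, then $G$ determines $Q$, and $G$ is not scalar because $[Q]\ne[P]$. Lemma 3(i), with $k$ in place of $F$, gives the bound $k-1-m(k-d)$, which is (11).

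Suppose next that the images differ. Choose $j$ with $\beta(j)$ outside the image of $\alpha$, and let $\mathcal Q'$ be the set defined by the other $k-1$ pairs. On the part of $\mathcal Q'$ where $Qc_{\alpha(j)}\neq0$, consider the map $[Q]\mapsto[Qc_{\alpha(j)}]\in\mathbb P^{m-1}$. Outside a proper subvariety of $\mathbb P^{m-1}$, its fibers have dimension at most $\dim\mathcal Q'-(m-1)$.

The set $\mathcal Q(\alpha,\beta)$ is the fiber over $[Pc_{\beta(j)}]$. Neither $\mathcal Q'$ nor the map depends on $c_{\beta(j)}$. Since $P$ has full row rank, $[Pc_{\beta(j)}]$ avoids the exceptional subvariety for almost all $c_{\beta(j)}$. The induction hypothesis and Fubini's theorem give (11).

For $k=F_0$, the right side of (11) is negative. There are finitely many pairs $(\alpha,\beta)$, and both CPDs are essentially unique. Hence, almost surely, any matrix accepted in Step 2 equals $\tau P$ with $\tau\ne0$.

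Almost surely the vectors $Pc_f$ are nonzero and pairwise non-parallel, so $\tau P$ pairs exactly the components in $\mathcal H\cap\mathcal M$. Step 2 therefore succeeds if and only if $|\mathcal H\cap\mathcal M|\ge F_0$.

Finally, a shared component $f$ appears in the computed CPDs as $\hat c=\gamma c_f$, $\bar c=\rho Pc_f$ and $\hat a\circ\hat b=\rho^{-1}a_f\circ b_f$, for some nonzero $\gamma$ and $\rho$. Step 3 finds $x=\tau\gamma/\rho$ and adds the term $\tau^{-1}a_f\circ b_f\circ c_f$. ∎
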